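# EXACT CONTINUITY THEOREMS FOR OPTIMIZATION ON A COMPACT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sertel proved that the set of optimal actions in a compact space is jointly upper semi-continuous in the utility function, the incentive function and a parameter from a compact Hausdorff space, provided the space $Y$ of incentives is locally compact. We let $Y$ be any preordered space and take utilities nondecreasing in the incentive, Sertel's case being that of the trivial order. His conclusion then holds under a weaker hypothesis, *order-local compactness*. This covers $L^\infty$, and also finite-mean lotteries on $[0,\infty)^d$ under second-order stochastic dominance. The hypothesis is necessary for real utilities whenever the action space carries a non-constant continuous real function. For real utilities, Hausdorff actions, Tychonoff parameters and arbitrary $Y$, we characterize the points of continuity. Finally, on a complete locally convex space we settle the question for every convex cone of real utilities of the incentive which contains the constants and is invariant under translations and dilations. With locally compact parameters, continuity holds everywhere if these utilities are monotone for a closed convex cone having interior in a closed subspace of finite codimension. Otherwise it fails wherever some action is non-optimal.

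**Notation:** Spaces are non-empty, and no separation axiom is assumed unless stated. "Locally compact" means that each point has a compact neighborhood (nbd). We write $T^S$ for the continuous maps $S\to T$, and $(B,W)$ for those sending $B$ into $W$. The non-empty closed subsets of $S$ form $\mathcal C(S)$, and those contained in $W$ form $\langle W\rangle$. By $R$ we mean a totally ordered set whose topology contains the order topology; $\mathbb R$ is the real line.

A *preordered space* $Z$ is a topological space with a reflexive transitive relation $\le$. Its continuous nondecreasing real functions form $\mathcal M(Z)$, and we put
$$z\preceq z'\iff f(z)\le f(z')\ \text{ for all } f\in\mathcal M(Z).$$
The relation $\preceq$ is closed and contains $\le$. If $Z$ is Tychonoff and $\le$ is equality (the *trivial order*), then $\preceq$ is equality too.

Throughout, $X=X_1\times X_2$ with $X_1$ compact, and $Y$ is a preordered space. The set of $u\in R^{X\times Y}$ with every $u(x,\cdot)$ nondecreasing is $\mathcal U(R)$, and $\mathcal U=\mathcal U(\mathbb R)$. We write $x=(a,b)$ and $\mu(u,g)(x)=u(x,g(x))$.

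**Aim:** For $u\in\mathcal U(R)$, $g\in Y^X$, $b\in X_2$ and $F\in\mathcal C(X_1)$, the set
$$\beta(u,g,b,F)=\{a\in F\mid \mu(u,g)(a,b)\ge\mu(u,g)(a',b)\text{ for all }a'\in F\}$$
is closed, and it is non-empty by compactness. The optimizers of [Sertel, 1972] are
$$\alpha'(u,g,b)=\beta(u,g,b,X_1),\qquad \alpha(u,g)=\alpha'(u,g,\cdot).$$
His Theorem II says that, for the trivial order, both are continuous if $X_2$ is compact Hausdorff and $Y$ is locally compact. We ask (a) for exactly which $Y$ and $X_2$ these maps are continuous, (b) at exactly which points continuity survives in the other cases, and (c) which restrictions on the shape of utilities can replace local compactness when $Y$ is a vector space.

**Motivation:** Local compactness admits finitely many monetary payments. It excludes payments contingent on infinitely many states, infinite payment streams, and lotteries with unbounded prizes. We want to know when a prediction of behavior under such incentives withstands simultaneous small errors in tastes and in the incentive scheme.

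**Interpretation:** An agent with utility $u$ chooses an action $a$ from the feasible region $F$, given a parameter $b$, and receives $g(a,b)$. The preorder records the comparisons of incentives on which all agents agree, such as "more in every state" or "less risky". Knowing $u$ up to a compact-open nbd means knowing it approximately on one compact set. The order lets this knowledge be carried to incentives outside that set.

**Method/Procedure:** Function spaces carry their compact-open topologies unless we say otherwise. As a range, $\mathcal C(X_1)$ carries the upper semi-finite topology, so continuity of an optimizer means upper semi-continuity. As the space of feasible regions, it carries the finite topology. Theorems I, II and III treat (a), (b) and (c), respectively. The central notion is the following.

*Definition.* $Y$ is **order-locally compact** if, for every $y\in Y$, $f\in\mathcal M(Y)$ and $\varepsilon>0$, there are a nbd $V$ of $y$ and compact sets $L_-,L_+\subset Y$ such that

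- (B1) each $y'\in V$ satisfies $l_-\preceq y'\preceq l_+$ for some $l_-\in L_-$ and $l_+\in L_+$;
- (B2) $f>f(y)-\varepsilon$ on $L_-$, and $f<f(y)+\varepsilon$ on $L_+$.

A locally compact space has this property for every preorder: intersect a compact nbd of $y$ with $\{|f-f(y)|\le\varepsilon/2\}$, and use the result as $V$, $L_-$ and $L_+$. For a trivially ordered Tychonoff space, (B1) shows that the property is just local compactness.

**Topological Refresher:** The compact-open topology is generated by the sets $(B,W)$ with $B$ compact and $W$ open. The sets $\langle W\rangle$ with $W$ open are a base for the upper semi-finite topology. Adjoining the sets $\{F\mid F\cap W\ne\emptyset\}$ generates the finite (Vietoris) topology.

We use these facts from [Kelley, 1955, Chs. 5 and 7].

- An open set containing a product of two compact sets contains a product of open sets around them (the *tube lemma*).
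- For maps into a uniform space, the compact-open topology is that of uniform convergence on compact sets. Equicontinuous pointwise convergent nets converge in it.
- Evaluation $T^S\times S\to T$ is continuous if $S$ is locally compact Hausdorff.

---

**Lemma 1:** If $r<s$ in $R$, there is a continuous nondecreasing $\theta:R\to[0,1]$ with $\theta(r)=0$ and $\theta(s)=1$.

**Proof:** If $[r,s]$ contains consecutive elements $p<q$, take the indicator of the open and closed set $\{t\ge q\}$. Otherwise choose a strictly increasing family $(r_d)$, indexed by the dyadic rationals of $[0,1]$, with $r_0=r$ and $r_1=s$. Put $\theta(t)=\sup(\{0\}\cup\{d\mid r_d<t\})$. For $0<c<1$, the sets $\{\theta>c\}=\bigcup_{d>c}\{t>r_d\}$ and $\{\theta<c\}=\bigcup_{d<c}\{t<r_d\}$ are open. #

**Lemma 2:** Let $P,Q$ be compact subsets of a preordered space $Z$, such that $q\preceq p$ holds for no $q\in Q$, $p\in P$. Then some $\varphi\in\mathcal M(Z)$ with $0\le\varphi\le1$ equals $0$ on $P$ and $1$ on $Q$.

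**Proof:** If either set is empty, a constant will do. Otherwise each pair $(p,q)$ admits $f_{pq}\in\mathcal M(Z)$ with $f_{pq}(p)<0$ and $f_{pq}(q)>1$. For fixed $p$, a maximum $f_p$ of finitely many $f_{pq}$ exceeds $1$ on $Q$ and is negative at $p$. A minimum of finitely many $f_p$ exceeds $1$ on $Q$ and is negative on $P$. Truncate it to $[0,1]$. #

**Lemma 3:** Let $D$ be a subspace of the domain of $\beta$, and let $p=(u,g,b,F)\in D$. Then $\beta|D$ is continuous at $p$ iff, for every $a\in F\setminus\beta(p)$, there are nbds $A$ of $a$ and $N$ of $p$ in $D$ with $\beta(p')\cap A=\emptyset$ for all $p'\in N$.

**Proof:** Assume the condition, and let $W\supset\beta(p)$ be open. Cover the compact set $F\setminus W$ by finitely many such open sets $A_j$, with corresponding $N_j$. If $p'\in\bigcap N_j$ has its feasible region inside $W\cup\bigcup A_j$, then $\beta(p')\subset W$.

Conversely, the continuous function $\mu(u,g)(\cdot,b)$ is constant on $\beta(p)$ and has a different value at $a$. Since $R$ is Hausdorff, there are disjoint open sets $W\supset\beta(p)$ and $A\ni a$. Take $N=(\beta|D)^{-1}(\langle W\rangle)$. #

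**Proposition 1:** If $Y$ is order-locally compact, then $\mu:\mathcal U\times Y^X\to\mathbb R^X$ is continuous, whatever the space $X_2$.

**Proof:** Fix $(u,g)$, a non-empty compact $B\subset X$ and $\varepsilon>0$. Say that $L\subset Y$ *brackets* $(x,y)$ if there are $l_\pm\in L$ with
$$l_-\preceq y\preceq l_+,\qquad u(x,l_+)-u(x,l_-)<\varepsilon .$$

Given $(x_0,y_0)$, apply the Definition to $y_0$, $f=u(x_0,\cdot)$ and $\varepsilon/2$. By the tube lemma, for $x$ near $x_0$ we still have $u(x,\cdot)>f(y_0)-\varepsilon/2$ on $L_-$ and $u(x,\cdot)<f(y_0)+\varepsilon/2$ on $L_+$. So $L_-\cup L_+$ brackets all points of a nbd of $(x_0,y_0)$.

Cover $B\times g(B)$ by the interiors of finitely many such nbds and use the tube lemma again. This gives a compact $L$ and an open $V\supset g(B)$ such that $L$ brackets every point of $B\times V$. If $u'\in\mathcal U$ and $|u'-u|<\varepsilon$ on $B\times L$, then on $B\times V$
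$$u'(x,y)\le u'(x,l_+)<u(x,l_+)+\varepsilon<u(x,l_-)+2\varepsilon\le u(x,y)+2\varepsilon .$$
With the symmetric estimate, $|u'-u|<2\varepsilon$ on $B\times V$.

Next, $d(y,y')=\max_{x\in B}|u(x,y)-u(x,y')|$ is a pseudometric on $Y$, continuous by the tube lemma. Cover $g(B)$ by finitely many open $d$-balls of radius $\varepsilon$, with centers $y_i$. Put
$$B_i=\{x\in B\mid d(g(x),y_i)\le\varepsilon\},\qquad V_i=\{y\in V\mid d(y,y_i)<2\varepsilon\}.$$
The $B_i$ are compact and cover $B$, and $\bigcap_i(B_i,V_i)$ is a nbd of $g$. For $g'$ in it and $x\in B$, we have $g'(x)\in V$ and $d(g'(x),g(x))<3\varepsilon$. Hence $|\mu(u',g')-\mu(u,g)|<5\varepsilon$ on $B$. #

**EXACT CONTINUITY THEOREM I:** Let $X_1$ be compact and let $Y$ be a preordered space.

(1) Suppose $Y$ is order-locally compact. Then, for every $R$ and every $X_2$, $\alpha$ maps $\mathcal U(R)\times Y^X$ continuously into $\mathcal C(X_1)^{X_2}$. If $X_2$ is locally compact, $\beta$ and $\alpha'$ are continuous as well.

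(2) Conversely, let $R=\mathbb R$, and let $X_1$ carry a non-constant continuous real function. If $\alpha$ or $\alpha'$ is continuous, then $Y$ is order-locally compact. If $\alpha'$ is continuous and $X_2$ is Tychonoff, then $X_2$ is locally compact.

**Proof:** (*ad* (1)): Let $a\in F\setminus\beta(u,g,b,F)$, and let $K\subset X_2$ be compact. Choose $a^*\in\beta(u,g,b,F)$. By Lemma 1, choose $\theta$ so that $w=\mu(\theta\circ u,g)$ is $0$ at $(a,b)$ and $1$ at $(a^*,b)$. Take open sets $A\ni a$, $A^*\ni a^*$ and $O\ni b$ with $w<1/4$ on $A\times O$ and $w>3/4$ on $A^*\times O$.

The map $u'\mapsto\theta\circ u'$ is continuous from $\mathcal U(R)$ to $\mathcal U$. So Proposition 1 gives a nbd $G$ of $(u,g)$ whose members satisfy $|\mu(\theta\circ u',g')-w|<1/4$ on $X_1\times K$.

Let $(u',g')\in G$, $b'\in O$ and $F'\cap A^*\neq\emptyset$, and suppose that either $b'\in K$ or $(u',g')=(u,g)$. Then $\theta\circ\mu(u',g')(\cdot,b')$ is below $1/2$ on $A$ and above $1/2$ on $A^*$. Hence $\beta(u',g',b',F')$ misses $A$.

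Lemma 3 now shows that each $\alpha(u,g)$ is continuous on $X_2$. It also shows that $\beta$ is continuous on $\mathcal U(R)\times Y^X\times K\times\mathcal C(X_1)$ for every compact $K$. This settles $\beta$ and $\alpha'$ when $X_2$ is locally compact.

For arbitrary $X_2$, let $\alpha(u,g)\in(K,\mathcal O)$ with $K$ compact and $\mathcal O$ open. Since $\alpha'$ is continuous on $\mathcal U(R)\times Y^X\times K$, the tube lemma gives a nbd of $(u,g)$ which $\alpha$ sends into $(K,\mathcal O)$.

(*ad* (2)): Take a continuous $\chi$ on $X_1$ with minimum $0$ and maximum $1$, and fix $b\in X_2$. Under either hypothesis, $\alpha'(\cdot,\cdot,b)$ is continuous. For $c\in\mathbb R$ and $f\in\mathcal M(Y)$ put
$$u_f(a,b',y)=\chi(a)(f(y)-c),$$
and let $g_y$ be the constant map with value $y$. Both $f\mapsto u_f\in\mathcal U$ and $y\mapsto g_y$ are continuous. The set $\alpha'(u_f,g_y,b)$ lies in $\{\chi<1\}$ iff $f(y)<c$, and in $\{\chi>0\}$ iff $f(y)>c$. Thus evaluation $\mathcal M(Y)\times Y\to\mathbb R$ is continuous.

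Now fix $y,f,\varepsilon$, and put $c=f(y)+\varepsilon/2$. There are a compact $L$ and a nbd $V$ of $y$ such that every $f'\in\mathcal M(Y)$ agreeing with $f$ on $L$ is below $c$ on $V$. Let $L_+=L\cap\{f\le c\}$.

Suppose some $y'\in V$ satisfies $y'\preceq l$ for no $l\in L_+$. Lemma 2 gives $\psi\in\mathcal M(Y)$, with values in $[0,1]$, equal to $0$ on $L_+$ and $1$ at $y'$. Then
$$f'=\max(f,c)-(1-\psi)(c-f)^+$$
belongs to $\mathcal M(Y)$, agrees with $f$ on $L$, and has $f'(y')\ge c$. This is a contradiction, so $L_+$ is as required. Reversing the order yields $L_-$, and we intersect the two nbds.

Finally, let $\alpha'$ be continuous and $X_2$ Tychonoff. Take $u(a,b',y)=\chi(a)$ and any $g$. There are a compact $K\subset X_2$ and a nbd $O$ of $b$ such that $\alpha'(u',g,b')\subset\{\chi>0\}$ whenever $b'\in O$ and $u'=u$ on $X_1\times K\times Y$. If there were $b'\in O\setminus K$, we could take a continuous $\xi$ on $X_2$ equal to $1$ on $K$ and $0$ at $b'$. Then $u'=\xi\chi$ would give $\alpha'(u',g,b')=X_1$. Hence $O\subset K$. #

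For the trivial order, (1) contains Sertel's Theorem II, and (2) shows that his hypothesis on $Y$ is necessary among Tychonoff spaces. With a non-trivial order, (1) reaches spaces which are nowhere locally compact.

**Example 1 (lotteries):** Let $Y$ consist of the Borel probability measures on $[0,\infty)^d$ with finite mean. Give it the Wasserstein distance $\rho(\nu,\nu')=\inf E|Z-Z'|$, where the infimum is over couplings and $|\cdot|$ is the $\ell^1$ norm. Order it by second-order dominance: $\nu\le\nu'$ iff $\int\phi\,d\nu\le\int\phi\,d\nu'$ for every nondecreasing concave Lipschitz $\phi$. *Then $Y$ is order-locally compact.*

To see this, fix $\nu_0$ and $\varepsilon>0$. Put $h_m(z)=(|z|-m)^+$, choose $m$ with $\int h_m\,d\nu_0<\varepsilon$, and let $s=\int|z|\,d\nu_0+\varepsilon$. Let $Z$ have law $\nu$, where $\rho(\nu,\nu_0)<\varepsilon$. Let $S$ be the union of $\{|Z|>2m\}$ with an event of probability $\varepsilon/s$ independent of $Z$. Then
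$$E(|Z|1_S)\le 2Eh_m(Z)+(\varepsilon/s)E|Z|<5\varepsilon .$$
Put $Z_-=Z1_{S^c}$ and $Z_+=Z_-+E(Z\mid S)1_S$. Their laws satisfy $\nu_-\le\nu\le\nu_+$, by monotonicity and by Jensen's inequality. Both laws are supported in $\{|z|\le\max(2m,5s)\}$ and lie within $11\varepsilon$ of $\nu_0$. The laws with these two properties form a compact set independent of $\nu$, which gives (B1). For given $f$, taking $\varepsilon$ small gives (B2).

*Under first-order dominance, where $\phi$ need not be concave, (B1) fails at every point.* The functions $\nu\mapsto\int h_m\,d\nu$ then belong to $\mathcal M(Y)$. They decrease to $0$, uniformly on compact sets by Dini's theorem, so (B1) would make them tend to $0$ uniformly near $\nu_0$. But take $\nu_n=(1-\frac1n)\nu_0+\frac1n\delta_{z_n}$ with $|z_n|=n\varepsilon$. These laws are eventually within $2\varepsilon$ of $\nu_0$, while $\int h_m\,d\nu_n\ge\varepsilon-m/n$. In particular, $Y$ is nowhere locally compact.

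**EXACT CONTINUITY THEOREM II:** Let $X_1$ be compact Hausdorff, $X_2$ Tychonoff, and $Y$ any preordered space. Let $T$ be any subspace of $Y^X\times X_2\times\mathcal C(X_1)$, let $e=(g,b,F)\in T$, and let $u\in\mathcal U$.

Then $\beta|(\mathcal U\times T)$ is continuous at $(u,e)$ iff each $a\in F\setminus\beta(u,e)$ admits compact sets $K\subset X_2$ and $L\subset Y$, a number $\varepsilon>0$, and nbds $A$ of $a$ and $N$ of $e$ in $T$, with the following property.

> $(*)$ Whenever $(g',b',F')\in N$ and $a'\in A\cap F'$, we have $b'\in K$, and there are $a''\in F'$ and $l,l'\in L$ with
> $$g'(a',b')\preceq l,\qquad l'\preceq g'(a'',b'),\qquad u(a',b',l)+\varepsilon\le u(a'',b',l').$$

**Proof:** (*ad* "if"): Let $u'\in\mathcal U$ satisfy $|u'-u|<\varepsilon/2$ on $X_1\times K\times L$. In the notation of $(*)$,
$$\mu(u',g')(a',b')\le u'(a',b',l)<u'(a'',b',l')\le\mu(u',g')(a'',b').$$
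So no point of $A$ is optimal, and Lemma 3 applies.

(*ad* "only if"): Lemma 3 gives $K,L,\varepsilon,A,N$ such that $\beta(u',e')$ misses $A$ whenever $e'\in N$, $u'\in\mathcal U$ and $|u'-u|<\varepsilon$ on $B=X_1\times K\times L$. Suppose $(*)$ fails for these data at $e'=(g',b',F')$ and $a'$. We construct such a $u'$ for which $a'$ is optimal.

Preorder $X\times Y$ by setting $(x,y)\le(x',y')$ iff $x=x'$ and $y\le y'$. Then $\mathcal M(X\times Y)=\mathcal U$. Since $X$ is Tychonoff, $(x,y)\preceq(x',y')$ implies $x=x'$ and $y\preceq y'$. Write $z(a'')=(a'',b',g'(a'',b'))$ and $P=z(F')$, a compact set. Put
$$t=\min\Big(\max_Pu,\ \inf\{u(w)\mid w\in B,\ z(a')\preceq w\}\Big),$$
where $\inf\emptyset=+\infty$. Then $t$ is finite. Consider the compact sets
$$Q_-=B\cap\{u\le t-\varepsilon\},\qquad Q_+=B\cap\{u\ge t+\varepsilon\}.$$

By the choice of $t$, no $w\in Q_-$ satisfies $z(a')\preceq w$.

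Also, no $w'\in Q_+$ satisfies $w'\preceq z(a'')$ with $a''\in F'$. Otherwise $t<u(w')\le\max_Pu$, so $t$ equals the infimum above. By compactness that infimum is attained at some $w$. Then $w=(a',b',l)$ and $w'=(a'',b',l')$ verify all of $(*)$, including $b'\in K$, contrary to assumption.

Lemma 2 therefore gives $\varphi,\psi\in\mathcal U$, with values in $[0,1]$, such that
$$\varphi|P=0,\qquad \varphi|Q_+=1,\qquad \psi|Q_-=0,\qquad \psi(z(a'))=1 .$$
Define
$$u'=t+\varphi\,(u-t)^+-(1-\psi)(t-u)^+ .$$
The first product has nonnegative nondecreasing factors, and the second has nonnegative nonincreasing factors. So $u'\in\mathcal U$. On $B$,
$$|u'-u|=(1-\varphi)(u-t)^++\psi\,(t-u)^+<\varepsilon .$$
Finally, $u'\le t$ on $P$, with equality at $z(a')$. Thus $a'\in\beta(u',e')\cap A$, a contradiction. #

For the trivial order, the criterion depends on $u$ only through its optimal set. Call $g$ **confined at** $x$ if some compact $L\subset Y$ contains $g'(x')$ for all $(g',x')$ near $(g,x)$. Call $g$ **anchored on** $M\subset X_1$ **at** $b$ if some compact $L\subset Y$ meets $g'(M\times\{b'\})$ for all $(g',b')$ near $(g,b)$.

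**COROLLARY:** Let $X_1$ be compact Hausdorff, $X_2$ locally compact Hausdorff, $Y$ Tychonoff and trivially ordered, and $R=\mathbb R$. Put $M=\alpha'(u,g,b)$.

(1) The map $\alpha'$ is continuous at $(u,g,b)$ iff either $M=X_1$ or both of the following hold:

- (i) $g$ is confined at $(a,b)$ for every $a\notin M$;
- (ii) if $M$ is open, then $g$ is anchored on $M$ at $b$.

(2) Suppose also that $X_1$ is connected and that $Y$ is a convex subset of a Hausdorff locally convex space. Then $\alpha'$ is continuous at $(u,g,b)$ iff $g(a,b)$ has a compact nbd in $Y$ for every $a\notin M$.

**Proof:** (*ad* (1)): We may assume $M\ne X_1$. Write $v=\mu(u,g)(\cdot,b)$ and $v'=\mu(u,g')(\cdot,b')$. Evaluation $Y^X\times X\to Y$ is continuous, so $v'\to v$ uniformly as $(g',b')\to(g,b)$. Apply Theorem II with $T=Y^X\times X_2\times\{X_1\}$. We may take $K$ to be a nbd of $b$. Then $(*)$ says that $g'(a',b')\in L$, and that some $a''$ has $g'(a'',b')\in L$ and $v'(a'')\ge v'(a')+\varepsilon$.

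Continuity therefore implies (i). If $M$ is open, let $a$ maximize $v$ on the compact set $X_1\setminus M$, and take $a'=a$. Once $|v'-v|<\varepsilon/2$, the corresponding $a''$ satisfies $v(a'')>v(a)$, so it lies in $M$. This gives (ii).

Conversely, assume (i) and (ii), and let $a\notin M$. If $M$ is open, anchoring supplies $a''\in M$, depending on $(g',b')$, with $g'(a'',b')$ in a fixed compact set. If $M$ is not open, the open set $\{v>v(a)\}$ is strictly larger than $M$. It then contains a fixed $a''\notin M$, and $g$ is confined at $(a'',b)$. In both cases $v(a'')-v(a)$ is a fixed positive number. Together with confinement at $(a,b)$ and the uniform convergence of $v'$, this gives $(*)$.

(*ad* (2)): By connectedness, (ii) is vacuous when $M\neq X_1$. If $g(x)$ has a compact nbd, continuity of evaluation shows that $g$ is confined at $x$.

Conversely, let $g$ be confined at $x$, with compact set $L$. There is an open convex symmetric nbd $U$ of $0$ such that $g'(x)\in L$ whenever $g'\in Y^X$ and $g'-g$ takes its values in $2U$. Take a continuous $\xi:X\to[0,1]$ with $\xi(x)=1$, vanishing outside $g^{-1}(g(x)+U)$. For $y\in Y\cap(g(x)+U)$, the map $g'=(1-\xi)g+\xi y$ qualifies, and $g'(x)=y$. So $L$ is a nbd of $g(x)$ in $Y$. #

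**Example 2 (anchoring):** Let $X_2$ be a point, $X_1=[0,1]\cup\{2\}$, and
$$Y=\{(s,t)\in[0,1]^2\mid t=0\text{ or }s\in\mathbb Q\}\cup\{(2,0)\},$$
trivially ordered. Let $g(a)=(a,0)$, and let $u$ be $1$ for $a\le1$ and $0$ for $a=2$. Then $M=[0,1]$, and $g$ is confined at $2$. By the intermediate value theorem, $g'(M)$ contains $(1/\sqrt2,0)$ for every $g'$ near $g$. Hence $\alpha'$ is continuous at $(u,g)$.

Yet no point of $g(M)$ has a compact nbd, and the optimal value is unbounded on every nbd of $(u,g)$. Indeed, given a compact $L\subset Y$, a map $g'$ near $g$ can climb a short way up a vertical segment to a point outside $L$. There $u$ can be raised arbitrarily without being changed on $X\times L$.

---

From here on, $Y$ is a real Hausdorff locally convex space. Call a closed convex cone $C\subset Y$ **thick** if $H=C-C$ is closed and of finite codimension, and $C$ has an interior point relative to $H$. A *polytope* is the convex hull of a non-empty finite set.

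**Proposition 2:** Let $C\subset Y$ be a closed convex cone, and set $y\le y'$ iff $y'-y\in C$.

(1) If $C$ is thick, then $Y$ is order-locally compact.

(2) If $C$ is not thick, then for every nbd $V$ of $0$ there are points $h_i\in V$ and an equicontinuous net of linear functionals $\ell_i$ such that $\ell_i\ge0$ on $C$, $\ell_i(h_i)=1$, and $\ell_i\to0$ pointwise.

**Proof:** (*ad* (1)): Write $Y=H\oplus E$ topologically, with $E$ finite-dimensional. Let $Q$ be a compact nbd of $0$ in $E$, and let $c^*$ be interior to $C$ in $H$. Then $J=(c^*-C)\cap(C-c^*)$ is a nbd of $0$ in $H$. The sets $V=y+t(J+Q)$ and $L_\pm=y+t(Q\pm c^*)$ satisfy (B1) for all $t>0$, and (B2) for small $t$.

(*ad* (2)): We may take $V$ open, convex and symmetric. Let $U$ range over the nbds of $0$ of this kind. *Claim:* there is a $U$ such that $V\not\subset P+U-C$ for every polytope $P$.

Granting the claim, direct the symmetric polytopes $P$ by inclusion. Choose $h_P\in V$ outside the open convex set $P+U-C$, which contains $0$. By the Hahn–Banach theorem there is a continuous linear $\ell_P$ with $\ell_P(h_P)=1$ and $\ell_P<1$ on that set. Then $\ell_P\ge0$ on $C$, and $|\ell_P|<1$ on both $U$ and $P$. The bound on $U$ gives equicontinuity. The bound on $P$ gives $|\ell_P(y)|<1/n$ as soon as $ny\in P$.

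Suppose the claim is false, so that for every $U$ we have $V\subset P_U+U-C$ with some polytope $P_U\ni0$. Iterating the case $U=V/2$ gives
$$V\subset P+2^{-n}V-C\qquad(n\ge1),\qquad\text{where }P=2P_{V/2}.$$
For any $U$ and all large $n$, we have $2^{-n}V\subset2^{-n}(P_U+U)-C\subset U-C$. So $V\subset P+U-C$ for every $U$. Since $P-C$ is closed, $V\subset P-C$.

Let $E$ be the span of $P$, and let $E_1$ be a complement of $E\cap H$ in $E$. As $V$ is absorbing, $Y=H\oplus E_1$ algebraically. The projection $\pi$ onto $E_1$ sends $V$ into the bounded set $\pi(P)$. So $\pi$ is continuous, and $H$ is closed and of finite codimension.

The set $P\cap H$ is bounded in $E\cap H$. It therefore lies in the convex hull of finitely many points $c_j-c_j'$ with $c_j,c_j'\in C$. With $c^*=\sum c_j$ we get $c^*-(P\cap H)\subset C$. Each $h\in V\cap H$ has the form $p-c$ with $c\in C$ and $p\in P\cap H$, so $c^*-h\in C$. Thus $C$ is thick, a contradiction. #

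A **shape class** is a convex cone $\mathcal F\subset\mathbb R^Y$ which contains all constants, and which contains $f(y_0+t\,\cdot)$ whenever $f\in\mathcal F$, $y_0\in Y$ and $t>0$. Examples are all continuous functions, the concave ones, the polynomial ones, and, on a Banach lattice, the monotone or the supermodular ones. Intersections of shape classes are shape classes. Put
$$C(\mathcal F)=\{c\in Y\mid f(y+c)\ge f(y)\text{ for all }y\in Y,\ f\in\mathcal F\},$$
$$\mathcal U_{\mathcal F}=\{u\in\mathbb R^{X\times Y}\mid u(x,\cdot)\in\mathcal F\text{ for all }x\in X\}.$$
The set $C(\mathcal F)$ is closed and stable under addition. By dilation invariance it is a convex cone.

**Proposition 3:** Let $Y$ be complete¹ and let $\mathcal F$ be a shape class. Every continuous linear functional $\ell$ which is nonnegative on $C(\mathcal F)$ lies in the closure of $\mathcal F$ in $\mathbb R^Y$.

**Proof:** Otherwise $\ell$ is not a uniform limit of members of $\mathcal F$ on some compact set $L$. Passing to the closed convex hull, we may take $L$ convex. The Hahn–Banach and Riesz representation theorems give a signed Radon measure $\lambda$ on $L$ with $\int f\,d\lambda\ge0$ for all $f\in\mathcal F$, and $\int\ell\,d\lambda<0$. Since $\mathcal F$ contains the constants, $\lambda(L)=0$. After scaling, $\lambda=\lambda_+-\lambda_-$ with probability measures $\lambda_\pm$. Let $p_\pm\in L$ be their barycenters.

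Fix $f\in\mathcal F$ and $y\in Y$. For $0\le k\le n$, let $I_{n,k}$ be the iterated integral of
$$f\Big(y+\frac{z_1+\dots+z_n}{n}\Big),$$
with $\lambda_+$ in the first $k$ variables and $\lambda_-$ in the others. The order of integration is immaterial, since the integrand is continuous on $L^n$. As a function of any one variable, the integrand belongs to $\mathcal F$. Hence $I_{n,k}\ge I_{n,k-1}$, and so $I_{n,n}\ge I_{n,0}$.

Given $\delta>0$, there are finitely many continuous linear functionals $\ell_j$ with
$$|f(y+z)-f(y+p_+)|\le\delta+\sum_j\ell_j(z-p_+)^2\qquad(z\in L).$$
This is because the compact set on which the left side is at least $\delta$ omits $p_+$, and continuous linear functionals separate points. Substitute $z=(z_1+\dots+z_n)/n$ and integrate each variable against $\lambda_+$. The cross terms vanish, so each square contributes $O(1/n)$. Thus $I_{n,n}\to f(y+p_+)$, and likewise $I_{n,0}\to f(y+p_-)$.

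We conclude that $f(y+p_+)\ge f(y+p_-)$ for all $f$ and $y$, that is, $p_+-p_-\in C(\mathcal F)$. But $\ell(p_+-p_-)=\int\ell\,d\lambda<0$, a contradiction. #

**EXACT CONTINUITY THEOREM III:** Let $X_1$ be compact, $X_2$ locally compact, $Y$ a complete¹ Hausdorff locally convex space, and $\mathcal F$ a shape class. Let the utilities range over $\mathcal U_{\mathcal F}$.

(1) If $C(\mathcal F)$ is thick, then $\beta$, $\alpha'$ and $\alpha$ are continuous.

(2) If $C(\mathcal F)$ is not thick and $\alpha'(u,g,b)\ne X_1$, then $\alpha'$ is discontinuous at $(u,g,b)$, and $\alpha$ is discontinuous at $(u,g)$.

(3) If $\mathcal F$ is closed in $\mathbb R^Y$, then (2) remains true for every topology on $\mathcal U_{\mathcal F}$ in which an equicontinuous net converging pointwise to a member of $\mathcal U_{\mathcal F}$ converges to that member.²

**Proof:** (*ad* (1)): Order $Y$ by $C(\mathcal F)$. Then $\mathcal U_{\mathcal F}\subset\mathcal U$, so Proposition 2(1) and Theorem I(1) apply.

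(*ad* (2) and (3)): It suffices to show that $\alpha'(\cdot,\cdot,b)$ is discontinuous at $(u,g)$. Put
$$v=\mu(u,g)(\cdot,b),\qquad m=\max v,\qquad \chi=m-v,\qquad \eta=\tfrac14\max\chi>0 .$$
The open set $W=\{\chi<2\eta\}$ contains $\alpha'(u,g,b)$. On the other hand, a function on $X_1$ differing from $m+\chi$ by less than $\eta$ has no maximizer in $W$.

Let $N$ be any nbd of $g$. Choose a nbd $V$ of $0$ such that, for all $h\in V$ and $a\in X_1$,
$$g+h\in N,\qquad |u(a,b,g(a,b)+h)-v(a)|<\eta/2 .$$
Take $\ell_i$ and $h_i$ from Proposition 2(2), and define
$$u_i(a,b',y)=u(a,b',y)+2\chi(a)\big(\ell_i(y)-\ell_i(g(a,b))\big).$$
The net $(u_i)$ is equicontinuous and tends to $u$ pointwise. Since $\ell_i(h_i)=1$, the function $\mu(u_i,g+h_i)(\cdot,b)$ differs from $v+2\chi=m+\chi$ by less than $\eta/2$. So it has no maximizer in $W$.

If $\mathcal F$ is closed, then $\ell_i\in\mathcal F$ by Proposition 3. As $\chi\ge0$, it follows that $u_i\in\mathcal U_{\mathcal F}$. This proves (3).

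For (2), let $G$ be an open nbd of $u$ in $\mathbb R^{X\times Y}$, and fix $i$ with $u_i\in G$. In the definition of $u_i$, replace the term $\ell_i(y)$ by $f(y)$, with $f\in\mathcal F$. The result $u'$ belongs to $\mathcal U_{\mathcal F}$. By Proposition 3, we can choose $f$ so that $u'\in G$ and $|u'-u_i|<\eta/2$ on the compact set $\{(a,b,g(a,b)+h_i)\mid a\in X_1\}$. Then $(u',g+h_i)\in G\times N$, while $\alpha'(u',g+h_i,b)$ misses $W$. #

**Example 3:** Let $Y$ be a Banach lattice, and let $\mathcal F$ consist of the continuous nondecreasing functions, or of the concave ones among them. By the Hahn–Banach theorem, $C(\mathcal F)$ is the positive cone. This cone spans $Y$, so it is thick iff it has an interior point. The optimizers are therefore continuous for incentives in $\ell^\infty$, $L^\infty[0,1]$ or $C[0,1]$. For $c_0$, $\ell^p$ and $L^p[0,1]$ with $1\le p<\infty$, they are discontinuous wherever some action is non-optimal. For the class of all continuous concave functions, $C(\mathcal F)=\{0\}$, which is thick only in finite dimension.

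**Historical Note:** The starting point of the subject is the maximum theorem of [Berge, 1963]. The framework used here, and the plan of factoring the optimizer through $\mu$, come from [Sertel, 1972]. Once Proposition 1 is available, Theorem I(1) follows by Berge's argument.

Later maximum theorems admit non-compact feasible sets [Feinberg, Kasyanov and Voorneveld, 2014], local hypotheses [Feinberg and Kasyanov, 2015], incomplete preferences [Gorno and Rivello, 2020], or variationally convergent sequences of finite-dimensional data [Cotrina, Fierro and López, 2026].³ Characterizations by "transfer continuity" are due to [Tian and Zhou, 1995]. Lemma 3 is an elementary statement of that kind, and $(*)$ shares their idea of letting the better action vary. These results assume some joint continuity or convergence of the objective. When the utility itself is a variable, such a property is what has to be decided. Example 2 shows, moreover, that the optimizer can be continuous where the optimal value is not even locally bounded.

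That continuity of evaluation forces a Tychonoff space to be locally compact goes back to [Arens, 1946]. The trivially ordered case of Theorem I(2) is a short step from his result, and our proof adapts his argument to monotone functions. Lemmas 1 and 2 are standard separation arguments in the manner of [Nachbin, 1965]. By [Nicotra, 2020, Proposition 4.1.26], exponentiability among all preordered spaces depends on the underlying topology alone, so it is a different property from ours.

In normed spaces, thick cones are exactly the compactly epi-Lipschitzian closed convex cones, by [Borwein, Lucet and Mordukhovich, 2000]. Proposition 2(2) is essentially a dual form of that result, proved here for locally convex spaces by F. Riesz's iteration, and we claim no novelty for it. The one-variable replacement in Proposition 3 is the usual proof that translation-invariant integral stochastic orders respect convolution [Müller, 1997].

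To our knowledge, the new results are Theorem I for preordered spaces with its application to lotteries, the description of continuity points in Theorem II and its Corollary, and the classification in Theorem III.

## FOOTNOTES

1. Completeness is used only to ensure that the closed convex hull of a compact set is compact.

2. Such nets converge continuously, and continuous convergence implies convergence in every splitting ("proper") topology [Arens and Dugundji, 1951]. So, for closed $\mathcal F$, no splitting topology on $\mathbb R^{X\times Y}$ restores continuity.

3. Sequences cannot detect the discontinuities found here when $X$ is compact Hausdorff. The members of a convergent sequence in $Y^X$ and its limit then take their values in one compact subspace of $Y$. Theorem I(1), applied to that subspace, shows that $\alpha'$ is sequentially continuous for every $Y$.

## REFERENCES

1. [Arens, 1946]. Arens, R., "A Topology for Spaces of Transformations", *Annals of Mathematics*, 47, 1946, pp. 480–495.

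2. [Arens and Dugundji, 1951]. Arens, R. and J. Dugundji, "Topologies for Function Spaces", *Pacific Journal of Mathematics*, 1, 1951, pp. 5–31.

3. [Berge, 1963]. Berge, C., *Topological Spaces* (Oliver and Boyd, Edinburgh, 1963).

4. [Borwein, Lucet and Mordukhovich, 2000]. Borwein, J., Y. Lucet and B. Mordukhovich, "Compactly Epi-Lipschitzian Convex Sets and Functions in Normed Spaces", *Journal of Convex Analysis*, 7, 2000, pp. 375–393.

5. [Cotrina, Fierro and López, 2026]. Cotrina, J., R. Fierro and R. López, "Sequential Stability of the Value Function and the Solution Mapping in Berge's Maximum Theorem via Variational Convergence", arXiv:2608.25789.

6. [Feinberg and Kasyanov, 2015]. Feinberg, E. A. and P. O. Kasyanov, "Continuity of Minima: Local Results", *Set-Valued and Variational Analysis*, 23, 2015; arXiv:1408.1446.

7. [Feinberg, Kasyanov and Voorneveld, 2014]. Feinberg, E. A., P. O. Kasyanov and M. Voorneveld, "Berge's Maximum Theorem for Noncompact Image Sets", *Journal of Mathematical Analysis and Applications*, 413, 2014; arXiv:1309.7708.

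8. [Gorno and Rivello, 2020]. Gorno, L. and A. Rivello, "A Maximum Theorem for Incomplete Preferences", arXiv:2007.09781.

9. [Kelley, 1955]. Kelley, J. L., *General Topology* (Van Nostrand, Princeton, 1955).

10. [Müller, 1997]. Müller, A., "Stochastic Orders Generated by Integrals: A Unified Study", *Advances in Applied Probability*, 29, 1997, pp. 414–428.

11. [Nachbin, 1965]. Nachbin, L., *Topology and Order* (Van Nostrand, Princeton, 1965).

12. [Nicotra, 2020]. Nicotra, S., "A Convenient Category of Locally Stratified Spaces", arXiv:2004.01688.

13. [Sertel, 1972]. Sertel, M. R., "The Fundamental Continuity Theory of Optimization on a Compact Space I", Alfred P. Sloan School of Management, M.I.T., Working Paper 629-72, November 1972.

14. [Tian and Zhou, 1995]. Tian, G. and J. Zhou, "Transfer Continuities, Generalizations of the Weierstrass and Maximum Theorems: A Full Characterization", *Journal of Mathematical Economics*, 24, 1995, pp. 281–303.
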